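# Optimal Variance-Stabilizing Embeddings of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far apart an embedding can place two Markov chains on $S$ states if, for every chain, its asymptotic variance from a trajectory of length $H$ is at most $1/H$ in each direction. Up to universal constants, the best squared separation is the smaller of the Chernoff information rate and the sum of the two inverse hitting times. This determines the Fisher–Rao distance between any two chains within a constant factor. We also show that the whole space of chains has diameter $(2\pi+o(1))/\sqrt S$. We then construct one explicit Hilbert embedding that attains the limit for all pairs at once, and prove that no finite-dimensional embedding does. Finally, the inverse pseudo-spectral gap in the noise of the $L$-embedding of Lee, Jedra, Proutière and Yun cannot be avoided by any embedding with constant separation, for gaps down to $1/S$.

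## 1 INTRODUCTION

Distance-based clustering begins by mapping each observation to a vector. A good map keeps different sources far apart and holds the sampling noise at one known level, whichever source is active. For $H$ independent samples from a finite alphabet, the map $p\mapsto2\sqrt p$ does both. Its asymptotic variance is at most $1/H$ in every direction, and its squared distances are comparable to the Chernoff information truncated at one.

In a **mixture of Markov chains**, each observation is a trajectory of an unknown transition matrix $P$. Kausik et al. (2023) compare trajectories through their estimated rows at frequently visited states. Lee et al. (2025) introduce the **$L$-embedding** $L(P)=\mathrm{diag}(\pi_P)^{1/2}P$, whose stationary weights equalize the noise across states. The noise still varies across chains: their bound on the squared error is $S/(H\gamma_{\rm ps})$ up to logarithms, where $\gamma_{\rm ps}$ is the pseudo-spectral gap. For this reason their algorithm needs $\gamma_{\rm ps}$ when the number of clusters is unknown.

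This suggests two questions. *(i) If the noise must be bounded uniformly over all chains, how much separation can an embedding retain? (ii) Does a single embedding attain that limit for every pair?*

The first question concerns geodesic distance in the Fisher metric on Markov chains. The local and dually flat structure of this metric is well understood (Nagaoka, 2005; Hayashi and Watanabe, 2016; Wolfer and Watanabe, 2021). To our knowledge, the order of its geodesic distance was not known, nor was the order of its diameter. Section 5 compares our results with the closest work.

**Contributions.** *(a)* We determine the distance between any two chains up to universal constants, with no assumption on mixing or reversibility. We find the sharp constant for the diameter, and extend the limit to arbitrary statistics of a finite trajectory (Section 3). *(b)* We construct an optimal embedding whose inner products require one linear solve, and show that it must be infinite-dimensional (Section 4.1). *(c)* We determine the best separation when the pseudo-spectral gap is bounded below (Section 4.2).

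**Notation.** The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal; in particular, they do not depend on $S$. We write $\wedge$ for a minimum, $\rho$ for spectral radius and $\circ$ for the entrywise product. Square roots of arrays are entrywise. A subscripted $\pi$ is a stationary distribution, and a bare $\pi$ is $3.14\ldots$

## 2 PROBLEM SETTING

**Markov chains.** Fix $S\ge2$ and let $\mathcal P$ be the set of $S\times S$ stochastic matrices with positive entries. Zero entries are handled by continuity in Theorem 3.2. For a chain $(X_n)_{n\ge0}$, let $\tau_y=\min\{n\ge0:X_n=y\}$. The **hitting time** and the **pseudo-spectral gap** (Paulin, 2015) are
$$
t(P)=\max_{x,y}\mathbb E_x\tau_y,\qquad \gamma_{\rm ps}(P)=\max_{m\ge1}\frac{1-\|P^m\|_0^2}{m},
$$
where $\|\cdot\|_0$ is the operator norm on mean-zero functions in $L^2(\pi_P)$.

**Divergences.** The **Bhattacharyya rate** (Kazakos, 1978) is
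$$
B(P,Q)=-\log\rho\big(\sqrt{P\circ Q}\big).
$$
The Chernoff information rate, which is the best error exponent for testing $P$ against $Q$, lies between $B$ and $2B$. With $h_s=\|\sqrt{P(s,\cdot)}-\sqrt{Q(s,\cdot)}\|_2$, we also set
$$
h(P,Q)^2=\sum_s\pi_P(s)h_s^2,\qquad \mathcal D(P,Q)=\sum_s\pi_P(s)\,\mathrm{KL}\big(P(s,\cdot),Q(s,\cdot)\big).
$$
Here $\mathcal D$ is the stationary divergence of Lee et al. (2025). Always $h^2\le\mathcal D$. Under their regularity condition, which gives $P\le\eta Q$ entrywise, bounding KL by $\chi^2$ yields $\mathcal D\le4\eta h^2$.

**Noise of an Embedding.** For a matrix $V$ with zero row sums, the Fisher norm is
$$
\|V\|_P^2=\sum_s\pi_P(s)I_s(V),\qquad I_s(V)=\sum_{s'}\frac{V(s,s')^2}{P(s,s')}.
$$
Let $\widehat P$ be the add-one smoothed empirical transition matrix of a trajectory of length $H$. Then $\sqrt H(\widehat P-P)$ converges in law to the standard Gaussian of this norm (Billingsley, 1961).

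**Definition 2.1 (Variance-Stable Embedding).** An *embedding* is a $C^1$ map $\Phi$ from $\mathcal P$ to a Hilbert space. Its *noise level* at $P$ is
$$
\sigma_\Phi(P)=\sup_{\|V\|_P\le1}\|D\Phi(P)[V]\|.
$$
It is *variance-stable* if $\sigma_\Phi\le1$ on $\mathcal P$.

By the delta method, $\sigma_\Phi(P)^2$ is the largest asymptotic variance of $\sqrt H\langle e,\Phi(\widehat P)\rangle$ over unit vectors $e$.

**Objective.** The **Fisher–Rao distance** $d(P,Q)$ is the infimum of $\int\|\dot P_u\|_{P_u}\,du$ over piecewise $C^1$ paths from $P$ to $Q$ in $\mathcal P$. Every variance-stable embedding satisfies
$$
\|\Phi(P)-\Phi(Q)\|\le d(P,Q).\tag{1}
$$
We want to evaluate the right side and to attain it.

## 3 FUNDAMENTAL LIMIT

**Theorem 3.1 (Distance Formula).** *For all $S\ge2$ and $P,Q\in\mathcal P$,*
$$
d(P,Q)^2\;\asymp\;B(P,Q)\wedge\Big(\frac1{t(P)}+\frac1{t(Q)}\Big)\;\asymp\;h(P,Q)^2\wedge\Big(\frac1{t(P)}+\frac1{t(Q)}\Big).
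$$

*Proof sketch.* A score calculation shows that $t^{-1/2}$ is $1$-Lipschitz. It also shows that the stationary weights change by bounded factors within a small multiple of this radius, so the geometry there is essentially Euclidean.

Beyond that radius there is a shortcut. We add rare resets to one state and then condition the chain, gradually, to avoid another. This drives a stationary probability to zero at cost $O(t^{-1/2})$. Any two chains with a vanishing stationary probability are at vanishing distance. Appendix A gives the details. ∎

For $\eta$-regular pairs with bounded $\eta$, the formula holds with $\mathcal D$ in place of $h^2$. The truncation can be severe: two chains with all entries of order $1/S$ have $d^2\lesssim1/S$, even when $\mathcal D\asymp1$. In fact the whole space is small.

**Theorem 3.2 (Diameter and Completion).** *For $S\ge3$,*
$$
\frac{2\pi\,(1-2^{-S/2})}{\sqrt S}\;\le\;\sup_{P,Q\in\mathcal P}d(P,Q)\;\le\;\frac{2\pi}{\sqrt{S-1}}.
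$$
*For $S\ge2$, the distance extends continuously to all stochastic matrices. The first equivalence of Theorem 3.1 remains valid, with $t=\infty$ for reducible chains. The completion of $(\mathcal P,d)$ consists of the irreducible chains and one further point, which represents every reducible chain.*

*Proof sketch.* For the upper bound, we let the chain skip its least likely state with a probability that rises from $0$ to $1$. The lower bound is attained near the two orientations of a deterministic cycle. See Appendix B. ∎

By comparison, the probability simplex has Fisher–Rao diameter $\pi$ for every alphabet size.

**Finite Trajectories.** The limit does not depend on smoothness, on plug-in estimation, or on letting $H\to\infty$.

**Theorem 3.3 (Arbitrary Statistics).** *Suppose $F:[S]^H\to\mathbb R$ has variance at most $\sigma^2$ under every chain in $\mathcal P$ and every initial distribution. Then, for all $P,Q\in\mathcal P$ and initial distributions $\mu,\nu$,*
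$$
|\mathbb E_{P,\mu}F-\mathbb E_{Q,\nu}F|\le\sigma\big(20+\sqrt{3H}\,d(P,Q)\big).
$$

Appendix C contains the proof. Vector statistics are covered by projecting onto the difference of their means. Thus a mean gap that is large relative to a uniform noise bound requires $H\gtrsim 1/B(P,Q)+\big(t(P)\wedge t(Q)\big)$.

## 4 OPTIMAL EMBEDDINGS

### 4.1 The Hitting-Time Embedding

**Design.** Theorem 3.1 suggests representing a chain by what it does during one hitting time. We use a smooth version of that time. With $p=2\log_2S$, set
$$
\tilde t(P)=\Big(\sum_{x\ne y}(\mathbb E_x\tau_y)^p\Big)^{1/p}\in[t(P),2t(P)].
$$

**Definition 4.1 (Hitting-Time Embedding).** Run $P$ from state $1$ for $G$ steps, where $G$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $\tilde t(P)$. Let $W_P$ be the law of the resulting finite path. Define
$$
\Psi(P)=\frac{\sqrt{W_P}}{3\sqrt{\tilde t(P)}}\in\ell^2.
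$$

**Theoretical Analysis.** This map attains (1) for all pairs simultaneously, up to a constant.

**Theorem 4.1 (Optimality of $\Psi$).** *The embedding $\Psi$ is variance-stable, and for all $P,Q\in\mathcal P$,*
$$
d(P,Q)\lesssim\|\Psi(P)-\Psi(Q)\|\le d(P,Q).
$$

*Proof sketch.* The stopped path has Fisher information $O(\tilde t\,\|V\|_P^2)$, which the normalization cancels. Conversely, from some state the affinity of the two path laws decays at rate at least $B$, and the path is long enough to reach that state. See Appendix D. ∎

Letting $Q\to P$ gives $\|D\Psi(P)[V]\|\asymp\|V\|_P$. Hence all $S(S-1)$ nonzero eigenvalues of the limiting covariance lie between a universal positive constant and $1$, for every chain.

**Computation.** Spectral clustering needs only inner products. Put $\theta_P=\tilde t(P)/(1+\tilde t(P))$. Summing over path lengths gives
$$
\langle\Psi(P),\Psi(Q)\rangle=\frac19\sqrt{\frac{(1-\theta_P)(1-\theta_Q)}{\tilde t(P)\,\tilde t(Q)}}\;e_1^\top\Big(I-\sqrt{\theta_P\theta_Q}\,\sqrt{P\circ Q}\Big)^{-1}\mathbf 1 .
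$$

**Remark (Finite-Sample Concentration).** Bensimon et al. (2026, Theorem 2.1) give an estimator $\widetilde P\in\mathcal P$ with $\mathbb E\,B(P,\widetilde P)\lesssim S^2\log H/H$ for every $P\in\mathcal P$, every initial distribution and every $H>2S$. By Theorems 3.1 and 4.1, the same bound holds for $\mathbb E\|\Psi(\widetilde P)-\Psi(P)\|^2$.

**Necessity of Infinite Dimension.** Although $\mathcal P$ is finite-dimensional, an optimal embedding cannot be (Appendix E).

**Proposition 4.2.** *For every $S\ge2$ and $N<\infty$, each variance-stable $\Phi:\mathcal P\to\mathbb R^N$ has $\inf_{P\ne Q}\|\Phi(P)-\Phi(Q)\|/d(P,Q)=0$.*

### 4.2 Chains with a Pseudo-Spectral Gap

One might hope to escape the limit by controlling the noise only on $\mathcal P_\gamma=\{P\in\mathcal P:\gamma_{\rm ps}(P)\ge\gamma\}$. The next result measures the gain.

**Theorem 4.3 (Price of Slow Mixing).** *Let $0<\gamma\le1/2$. If $\sigma_\Phi\le1$ on $\mathcal P_\gamma$, then for all $P,Q\in\mathcal P_\gamma$,*
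$$
\|\Phi(P)-\Phi(Q)\|\le8\pi\sqrt\gamma+\frac{2\pi}{\sqrt{S-1}}.
$$
*This order is attained on some pair by $\frac{\sqrt\gamma}{2}L$ when $\gamma\ge1/S$, and by $\Psi$ when $\gamma\le1/S$.*

Equivalently, an embedding that separates two chains of $\mathcal P_\gamma$ by $\Delta$ has $\sigma_\Phi^2\gtrsim\Delta^2(\gamma^{-1}\wedge S)$ somewhere on $\mathcal P_\gamma$. The proof is in Appendix F.

## 5 DISCUSSIONS

**(1) Comparison with Lee et al. (2025).** They analyze one embedding, and ask how its geometry compares with other divergences and representations. Theorem 4.3 shows that $L$ has the optimal worst-case trade-off between noise and separation for $\gamma\ge1/S$. Theorem 4.1 gives an embedding that is optimal pair by pair when no gap is assumed. On their Cyclic-Bump instance with bump size $1/(2S)$, we have $\eta\le3$ and $\mathcal D\asymp1/t\asymp1/S$. The squared separation of $\Psi$ there is therefore of the full order $\mathcal D$.

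**(2) Comparison with Earlier Geometry.** Dual flatness gives the generic bound $d^2\le\mathcal D(P,Q)+\mathcal D(Q,P)$ (Amari, 2016), which misses the hitting-time truncation. Giulietti et al. (2015) compute the curvature for two states. A. R. Lee et al. (2024) obtain an explicit distance for a different, product metric on the rows.

The closest precedent for our shortcut is due to Aougab et al. (2020). For related metrics on spaces of metric graphs, they show that boundary faces collapse because a component carrying no mass can be deformed at no cost. Lemma A.4 reflects the same mechanism. The hitting-time scale, the distance formula and the sharp diameter are, as far as we know, new.

Square roots of path laws underlie the kernels of Jebara et al. (2004), and geometrically stopped walks appear in Kashima et al. (2003). What $\Psi$ adds is a horizon and a normalization set by each chain's own hitting time.

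**(3) The Bhattacharyya Rate as a Metric.** The quantity $1-e^{-B}$ is a standard loss for testing Markov chains (Daskalakis et al., 2018), but it is not a metric. Step 1 of Appendix A gives $\sqrt B\le d$ for nearby pairs. By subdividing paths, every pseudometric below $\sqrt B$ is therefore below $d$. Since $d\lesssim\sqrt B$, Theorem 3.1 identifies the largest such pseudometric up to constants.

**(4) Limitations.** Our limits concern noise bounds that are uniform over a class of chains. They are not lower bounds for every clustering algorithm, since a likelihood test needs small variance only at the chains actually present. We also do not claim that $\Psi$ improves the trajectory length needed for clustering. Apart from the diameter, the constants are not optimized.

## 6 CONCLUSION

The variance of a Markov chain estimate can be stabilized uniformly over all chains. Doing so preserves Chernoff information up to the inverse hitting time and necessarily loses the rest, and one explicit embedding attains this limit. It remains open to find the corresponding pairwise formula inside $\mathcal P_\gamma$, and for chains confined to a prescribed transition graph, where resets are unavailable.

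## References

- D. Aldous and J. Fill (2002). *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph.
- S. Amari (2016). *Information Geometry and Its Applications.* Springer.
- V. Anantharam (2018). A variational characterization of Rényi divergences. *IEEE Trans. Inform. Theory* 64.
- T. Aougab, M. Clay and Y. Rieck (2020). Thermodynamic metrics on outer space. arXiv:2009.13314.
- E. Bensimon, A. Kontorovich and G. Wolfer (2026). Mixing-agnostic estimation of Markov chains. arXiv:2612.27428.
- P. Billingsley (1961). Statistical methods in Markov chains. *Ann. Math. Statist.* 32.
- C. Daskalakis, N. Dikkala and N. Gravin (2018). Testing symmetric Markov chains from a single trajectory. *COLT.*
- P. Giulietti, B. Kloeckner, A. Lopes and D. Marcon (2015). The calculus of thermodynamical formalism. arXiv:1508.01297.
- M. Hayashi and S. Watanabe (2016). Information geometry approach to parameter estimation in Markov chains. *Ann. Statist.* 44.
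- T. Jebara, R. Kondor and A. Howard (2004). Probability product kernels. *JMLR* 5.
- H. Kashima, K. Tsuda and A. Inokuchi (2003). Marginalized kernels between labeled graphs. *ICML.*
- C. Kausik, K. Tan and A. Tewari (2023). Learning mixtures of Markov chains and MDPs. *ICML.*
- D. Kazakos (1978). The Bhattacharyya distance and detection between Markov chains. *IEEE Trans. Inform. Theory* 24.
- A. R. Lee, P. Tino and I. B. Styles (2024). A distance function for stochastic matrices. arXiv:2410.12689.
- J. Lee, Y. Jedra, A. Proutière and S.-Y. Yun (2025). Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.
- H. Nagaoka (2005). The exponential family of Markov chains and its information geometry. arXiv:1701.06119.
- D. Paulin (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.
- G. Wolfer and S. Watanabe (2021). Information geometry of reversible Markov chains. arXiv:2106.05669.

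## A PROOF OF THEOREM 3.1 – DISTANCE FORMULA

We state five lemmas, derive the theorem, and then prove the lemmas. Write $r(P)=t(P)^{-1/2}\le1$. For a stopping time $\tau$, possibly using independent randomness, set
$$
N_s(\tau)=\#\{n<\tau:X_n=s\},\qquad Z_\tau=\sum_{n<\tau}\frac{V(X_n,X_{n+1})}{P(X_n,X_{n+1})}.
$$
The derivative in direction $V$ of the probability of a stopped path is that probability times $Z_\tau$. All our stopping times have exponential tails, locally uniformly in $P$, so we may differentiate sums over paths termwise. Thus
$$
D(\mathbb EF)[V]=\mathbb E[FZ_\tau]\tag{2}
$$
when $F=\tau$ or $F$ is a bounded function of the stopped path. Similarly, the derivative of the square root of the path law has squared $\ell^2$ norm $\frac14\mathbb EZ_\tau^2$.

For probability vectors $p,q$ and $0<u<1$, we have
$$
\sum_i\frac{(q_i-p_i)^2}{(1-u)p_i+uq_i}\le\frac{\mathrm{TV}(p,q)\wedge\|\sqrt p-\sqrt q\|_2^2}{u(1-u)}.\tag{3}
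$$
For the first bound, the denominator is at least $u(q_i-p_i)$ and at least $(1-u)(p_i-q_i)$. For the second, Cauchy–Schwarz gives $u(1-u)(\sqrt{p_i}+\sqrt{q_i})^2\le(1-u)p_i+uq_i$. In particular, for $P\in\mathcal P$, any stochastic $K$ and $\kappa<1$,
$$
\text{the path }(1-u)P+uK,\ 0\le u\le\kappa,\text{ has length at most }2\arcsin\sqrt\kappa\le\pi\sqrt\kappa.\tag{4}
$$

**Lemma A.1 (Score).** *From any state $x$, we have $\mathbb E_xZ_\tau=0$ and*
$$
\mathbb E_xZ_\tau^2=\sum_s\mathbb E_x[N_s(\tau)]\,I_s(V)\le\big(\mathbb E_x\tau+t(P)\big)\|V\|_P^2.
$$

**Lemma A.2 (Local Stability).** *We have $|D(\mathbb E_x\tau_y)[V]|\le2t(P)^{3/2}\|V\|_P$, and $r$ is $1$-Lipschitz for $d$. Every chain $R$ on a path from $P$ of length $\ell\le r(P)/2$ satisfies*
$$
r(R)\ge\frac{r(P)}2,\qquad \max_s\Big|\log\frac{\pi_R(s)}{\pi_P(s)}\Big|\le\frac{4\ell}{r(P)}.
$$

**Lemma A.3 (Mixing Stationary Flows).** *There is a path $(P_u)_{0\le u\le1}$ from $P$ to $Q$ with stationary laws $\pi_u=(1-u)\pi_P+u\pi_Q$ and*
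$$
\|\dot P_u\|_{P_u}^2\le\frac1{u(1-u)}\sum_s\frac{\pi_P(s)\pi_Q(s)}{\pi_u(s)}h_s^2.\tag{5}
$$
*Consequently,*
$$
d(P,Q)^2\lesssim\sum_s\sqrt{\pi_P(s)\pi_Q(s)}\,h_s^2.\tag{6}
$$

**Lemma A.4 (Chains with a Rare State).** *If $\pi_P$ and $\pi_Q$ each have an entry at most $\varepsilon\le1/2$, then $d(P,Q)\lesssim\varepsilon^{1/4}$.*

**Lemma A.5 (Creating a Rare State).** *For every $P\in\mathcal P$ and $\varepsilon>0$, some $R\in\mathcal P$ has $\min_s\pi_R(s)\le\varepsilon$ and $d(P,R)\le48\,r(P)$.*

We now prove the theorem for $P\ne Q$. Write $d=d(P,Q)$ and $M=\sqrt{P\circ Q}$.

**Step 1: lower bounds.** If $d\ge r(P)/8$, then $r(P)+r(Q)\le2r(P)+d\le17d$, and both lower bounds follow. Otherwise take any path $(P_u)$ from $P$ to $Q$ of length $\ell<r(P)/8$. By Lemma A.2, its stationary laws are at least $\pi_P/2$, so
$$
\|\dot P_u\|_{P_u}^2\ge2\sum_s\pi_P(s)\big\|\partial_u\sqrt{P_u(s,\cdot)}\big\|_2^2 .
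$$
The right side is a squared speed in a fixed Euclidean norm. Hence $\ell\ge h(P,Q)$.

Along the path we also have $t\le1/(16\ell^2)$. Let $n=\lfloor\ell^{-2}\rfloor\ge1/(2\ell^2)$ and fix a starting state $x$. By Lemma A.1, the square root of the $n$-step path law moves a total distance of at most $\frac12\sqrt{2/\ell^2}\cdot\ell=1/\sqrt2$. Its endpoints are unit vectors with inner product $(M^n\mathbf 1)(x)$, which is therefore at least $3/4$.

This holds for every $x$, so $\rho(M)^n\ge3/4$ and $B\le2\ell^2\log(4/3)\le\ell^2$. Taking the infimum over paths gives $d\ge h(P,Q)$ and $d\ge\sqrt B$.

**Step 2: $d\le48(r(P)+r(Q))$.** Apply Lemma A.5 to both chains, join the results by Lemma A.4, and let $\varepsilon\to0$.

**Step 3: $d\lesssim h(P,Q)$.** We prove the stronger bound $d\lesssim h_*$, where $h_*^2=\sum_s(\pi_P(s)\wedge\pi_Q(s))h_s^2$. By symmetry, assume $r(P)\ge r(Q)$. By Step 2, we may also assume $h_*\le r(P)/60$.

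Let $m=\max_s\pi_Q(s)/\pi_P(s)\ge1$ and $u_0=1/(2m)$, and follow the path of Lemma A.3. For $u\le u_0$,
$$
\pi_P\pi_Q/\pi_u\le2\pi_Q\le2m(\pi_P\wedge\pi_Q).
$$
By (5) the speed is at most $2h_*\sqrt{m/u}$, so the length up to $u_0$ is at most $3h_*\le r(P)/20$. Lemma A.2 then gives, for every $s$,
$$
e^{-1/5}\le1+u_0\Big(\frac{\pi_Q(s)}{\pi_P(s)}-1\Big)\le e^{1/5}.
$$
The right inequality gives $(m-1)/(2m)<1/4$, so $m<2$ and $u_0>1/4$. Since $1-e^{-1/5}<3/16$, the left inequality gives $\pi_Q\ge\pi_P/4$. Hence $\sqrt{\pi_P\pi_Q}\le2(\pi_P\wedge\pi_Q)$, and (6) yields $d\lesssim h_*$.

**Step 4: $d^2\lesssim B$.** We use the optimizer in the variational formula for Rényi rates (see Anantharam, 2018). Let $\varphi>0$ be a right Perron vector of $M$, and define $R\in\mathcal P$ by
$$
R(s,s')=\frac{M(s,s')\varphi(s')}{\rho(M)\varphi(s)}.
$$
The terms in $\log\varphi$ cancel under stationarity, so
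$$
\mathcal D(R,P)+\mathcal D(R,Q)=2\sum_{s,s'}\pi_R(s)R(s,s')\log\frac{R(s,s')}{M(s,s')}=2B.
$$
By Step 3 and $h^2\le\mathcal D$, we get $d\le d(R,P)+d(R,Q)\lesssim\sqrt B$. ∎

### A.1 Proof of Lemma A.1

Given the past and $X_n=s$, the next increment of $Z$ has mean zero and variance $I_s(V)$. This gives both equalities.

For the inequality we use the occupation identity (Aldous and Fill, 2002, Chapter 2). If $\tau'$ is an integrable stopping time with $X_{\tau'}=X_0=x$, then
$$
\mathbb E_xN_s(\tau')=\pi_P(s)\,\mathbb E_x\tau',\tag{7}
$$
because the left side is a $P$-invariant measure. Take $\tau'$ to be the first visit to $x$ at or after $\tau$. Then $N_s(\tau)\le N_s(\tau')$ and $\mathbb E_x\tau'\le\mathbb E_x\tau+t(P)$. ∎

### A.2 Proof of Lemma A.2

Write $t=t(P)$. The inequality $\tau^2\le2\sum_{n<\tau}(\tau-n)$ and the Markov property give
$$
\mathbb E_x\tau_y^2\le2t\,\mathbb E_x\tau_y\le2t^2.\tag{8}
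$$
By (2), Cauchy–Schwarz and Lemma A.1,
$$
|D(\mathbb E_x\tau_y)[V]|\le\sqrt{2t^2}\,\sqrt{2t}\,\|V\|_P=2t^{3/2}\|V\|_P.
$$
Since $t$ is a maximum of finitely many smooth functions, it is absolutely continuous along paths. Almost everywhere, $|\dot r|=\frac12t^{-3/2}|\dot t|\le\|\dot P_u\|_{P_u}$. So $r$ is $1$-Lipschitz.

Next start at $y$ and let $\tau$ be the first return time. Then $\mathbb E\tau=1/\pi_P(y)\le1+t$. The argument for (8) gives $\mathbb E\tau^2\le4t\,\mathbb E\tau$, and (7) gives $\mathbb EZ_\tau^2=\|V\|_P^2\,\mathbb E\tau$. By (2),
$$
|D\log\pi_P(y)[V]|\le2\|V\|_P/r(P).
$$
Integrate this along the path, on which $r\ge r(P)/2$. ∎

### A.3 Proof of Lemma A.3

Put $w_s=u\pi_Q(s)/\pi_u(s)$ and $P_u(s,\cdot)=(1-w_s)P(s,\cdot)+w_sQ(s,\cdot)$. Then $\pi_uP_u=\pi_u$, and
$$
\dot w_s=\frac{\pi_P(s)\pi_Q(s)}{\pi_u(s)^2},\qquad w_s(1-w_s)=u(1-u)\dot w_s .
$$
By (3), $I_s(\dot P_u)\le\dot w_sh_s^2/(u(1-u))$, which gives (5). For (6), use $\pi_u\ge2\sqrt{u(1-u)\pi_P\pi_Q}$ and the integrability of $(u(1-u))^{-3/4}$. ∎

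### A.4 Proof of Lemma A.4

Let $U_y^\varepsilon$ be the chain whose rows all put mass $1-\varepsilon$ on $y$ and spread the rest evenly. If $\pi_P(y)\le\varepsilon$, then Cauchy–Schwarz on the states other than $y$ gives
$$
\sum_s\sqrt{\pi_P(s)\,\pi_{U_y^\varepsilon}(s)}\le2\sqrt\varepsilon.
$$
Since $h_s^2\le2$, (6) yields $d(P,U_y^\varepsilon)\lesssim\varepsilon^{1/4}$. Likewise $d(Q,U_z^\varepsilon)\lesssim\varepsilon^{1/4}$ for some $z$. If $z\ne y$, then $U_z^\varepsilon$ gives $y$ stationary mass at most $\varepsilon$, so the same bound holds for $d(U_z^\varepsilon,U_y^\varepsilon)$. ∎

### A.5 Proof of Lemma A.5

Choose $x\ne y$ with $\mathbb E_x\tau_y=t=t(P)$.

**Adding resets.** Let $\kappa=1/(2t)$ and $R=(1-\kappa)P+\kappa\mathbf 1e_x^\top$. By (4), $d(P,R)\le\pi/\sqrt{2t}$. For $R$ started at $x$, let $A$ be the expected time of the last visit to $x$ before $\tau_y$. We claim that
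$$
A\ge t/256.\tag{9}
$$
Let $G\ge1$ be the time of the first reset. Before time $G$, the chain agrees with a $P$-chain that is independent of $G$. Let $k=\lceil t/2\rceil\le t$. By (8) and the Paley–Zygmund inequality, that $P$-chain has $\tau_y\ge k$ with probability at least $1/8$. If also $G\le k$, the last visit to $x$ occurs at time $G$ or later. Since $(1-\kappa)^k\ge1/2$,
$$
A\ge\frac18\sum_{n=1}^kn\kappa(1-\kappa)^{n-1}\ge\frac{\kappa k^2}{32}\ge\frac t{256}.
$$

**Tilting away from $y$.** We apply a Doob transform. Let $v(s)=\mathbb P_s(\tau_y<\tau_x)$ under $R$. For $0<\lambda\le1$, put
$$
\varphi=1-(1-\lambda)v,\qquad R_\lambda(s,s')=\frac{R(s,s')\varphi(s')}{(R\varphi)(s)}.
$$
Then $R_\lambda\in\mathcal P$ and $R_1=R$. Also $\varphi(x)=1$, $\varphi(y)=\lambda$, and $R\varphi=\varphi$ outside $\{x,y\}$.

Let $\tau$ be the first positive time in $\{x,y\}$. By telescoping, the tilt multiplies the probability of a path from $i\in\{x,y\}$ to $X_\tau=j$ by $\varphi(j)/(R\varphi)(i)$. Define $A_\lambda$ for $R_\lambda$ as $A$ was defined for $R$. Conditioning on the path up to $\tau$ gives
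$$
A_\lambda=\frac{\mathbb E^\lambda_x[\tau;\,X_\tau=x]}{\mathbb P^\lambda_x(X_\tau=y)}=\frac A\lambda .
$$
Similarly, $b_\lambda=\mathbb P_y^\lambda(X_\tau=x)=b_1/(R\varphi)(y)\ge b_1>0$.

During a round trip from $y$ to $x$ and back, the expected number of visits to $y$ before the final time is $1/b_\lambda$. Let $\pi_\lambda$ be the stationary law of $R_\lambda$. By (7),
$$
\pi_\lambda(y)\,b_\lambda=\frac1{\mathbb E^\lambda_x\tau_y+\mathbb E^\lambda_y\tau_x}\le\frac\lambda A.\tag{10}
$$
In particular, $\pi_\lambda(y)\to0$ as $\lambda\to0$.

**Length of the tilt.** With $\psi=\lambda v/\varphi$, differentiation gives
$$
\lambda\,\partial_\lambda\log R_\lambda(s,s')=\psi(s')-(R_\lambda\psi)(s).
$$
By stationarity,
$$
\lambda^2\|\partial_\lambda R_\lambda\|_{R_\lambda}^2=\sum_s\pi_\lambda(s)\big(\psi(s)^2-(R_\lambda\psi)(s)^2\big).
$$
Now $R_\lambda\psi=\lambda Rv/R\varphi$, which equals $\psi$ outside $\{x,y\}$. The term at $x$ is nonpositive because $\psi(x)=0$. At $y$ we have $\psi=1$ and $R_\lambda\psi=1-b_\lambda$. By (10), the sum is therefore at most $2\pi_\lambda(y)b_\lambda\le2\lambda/A$.

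The tilt thus has total length at most $\int_0^1\sqrt{2/(A\lambda)}\,d\lambda=2\sqrt{2/A}$. By (9), for every $\lambda$,
$$
d(P,R_\lambda)\le\frac{\pi/\sqrt2+32\sqrt2}{\sqrt t}\le48\,r(P).
$$
Choose $\lambda$ small enough that $\pi_\lambda(y)\le\varepsilon$. ∎

## B PROOF OF THEOREM 3.2 – DIAMETER AND COMPLETION

**Upper bound.** This part holds for all $S\ge2$. Choose $y$ with $p=\pi_P(y)\le1/S$, and let $\xi$ be $P(y,\cdot)$ conditioned on leaving $y$. Let $K_u$ be the identity matrix with row $y$ replaced by $(1-u)e_y+u\xi$. Define the *skipping path*
$$
P_u=PK_u=(1-u)P+uPK_1,\qquad0\le u<1.
$$
Row $s$ of $P$ and row $s$ of $PK_1$ are at total variation distance $P(s,y)$. If $\pi_u$ is the stationary law of $P_u$, then (3) gives
$$
\|\dot P_u\|_{P_u}^2\le\frac{(\pi_uP)(y)}{u(1-u)}.
$$

Watched only outside $y$, the chain $P_u$ has transitions $P(s,s')+P(s,y)\xi(s')$, which do not depend on $u$. Hence $\pi_u=c\,\pi_P$ outside $y$, for some $c\le1/(1-p)$. It follows that
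$$
(\pi_uP)(y)=cp\,(1-P(y,y))+\pi_u(y)P(y,y),\qquad\pi_u(y)=(1-u)(\pi_uP)(y).
$$
These equations imply $(\pi_uP)(y)\le cp\le1/(S-1)$. So the path has length at most $\pi/\sqrt{S-1}$, and $\pi_u(y)\to0$ as $u\to1$. Apply this to both $P$ and $Q$, and use Lemma A.4.

**Lower bound.** Index the states modulo $S$ and put
$$
q_\pm(P)=\prod_sP(s,s\pm1),\qquad f_\pm=2\arccos\sqrt{q_\pm}.
$$
We claim that $f_\pm$ are $\sqrt S$-Lipschitz. Given $P$, start at a state $x$ with $\pi_P(x)\ge1/S$. Let $\tau$ be the time of the first step that is not of the form $s\to s+1$, capped at $S$. Then $q_+$ is the probability that the first $S$ steps all go forward. By (2) and $\mathbb EZ_\tau=0$,
$$
|Dq_+[V]|^2\le q_+(1-q_+)\,\mathbb E_xZ_\tau^2 .
$$
For $0\le j<S$ and $s=x+j$, the quantity $\mathbb E_xN_s(\tau)$ is the probability that the first $j$ steps go forward. It is at most
$$
P^j(x,s)\le\pi_P(s)/\pi_P(x)\le S\pi_P(s).
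$$
Lemma A.1 gives $\mathbb E_xZ_\tau^2\le S\|V\|_P^2$, so $|Df_+[V]|\le\sqrt S\|V\|_P$. The same argument applies to $f_-$.

Let $P$ tend to the forward cycle and $Q$ to the backward cycle, so that $f_+(P)\to0$ and $f_-(Q)\to0$. Every path from $P$ to $Q$ has a point where $q_+=q_-$. For $S\ge3$ the states $s+1$ and $s-1$ differ, so $q_+q_-\le4^{-S}$ and the common value is at most $2^{-S}$. Use $f_+$ before that point and $f_-$ after it. This gives
$$
\sqrt S\,\sup_{P,Q} d(P,Q)\ge4\arccos(2^{-S/2})\ge2\pi(1-2^{-S/2}).
$$

**Completion.** By (6), $d(P,Q)\lesssim\max_sh_s$. So $d$ extends to a continuous pseudometric on the compact set of all stochastic matrices, and the completion is the associated quotient.

The function $B$ is continuous on that set, with values in $[0,\infty]$. The function $1/t$ is continuous at irreducible matrices. It tends to zero at a reducible matrix, where some state is unreachable from another. Hence the distance formula passes to the limit, and any two reducible chains are at distance zero.

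Finally, let $P$ be irreducible and $Q\ne P$. Then $\sqrt{P\circ Q}$ lies below the irreducible stochastic matrix $(P+Q)/2$ and differs from it. By Perron–Frobenius, $B>0$, so $d(P,Q)>0$. ∎

## C PROOF OF THEOREM 3.3 – ARBITRARY STATISTICS

By continuity, the variance bound holds for every stochastic matrix $R$. Starting uniformly on two states gives
$$
|\mathbb E_{R,x}F-\mathbb E_{R,x'}F|\le2\sigma.\tag{11}
$$
Let $g(R)=\mathbb E_{R,1}F$. If $t(R)\le2H$, then (2) and Lemma A.1 give
$$
|Dg(R)[V]|\le\sigma\sqrt{3H}\,\|V\|_R.\tag{12}
$$

Suppose instead that $t(R)\ge2H$. There are then $x,y$ such that $E=\{\tau_y\ge H\}$ has probability at least $1/2$ from $x$. Otherwise, restarting every $H$ steps would give $t(R)<2H$.

Let $R'$ be $R$ with $y$ made absorbing. From $x$, the two laws of $(X_0,\dots,X_{H-1})$ agree on $E$. Conditioning on an event of probability at least $1/2$ changes a mean by at most one standard deviation. Hence $|\mathbb E_{R,x}F-\mathbb E_{R',x}F|\le2\sigma$.

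Now apply (11) to $R$ with states $1,x$, to $R'$ with states $x,y$, and to the identity matrix with states $y,1$. Together these give
$$
|g(R)-F(1,\dots,1)|\le8\sigma.\tag{13}
$$

Take a path of length $\ell$ from $P$ to $Q$. If $t<2H$ throughout, integrate (12). Otherwise integrate it before the first point and after the last point where $t\ge2H$, and apply (13) at those two points. In both cases,
$$
|g(P)-g(Q)|\le\sigma(16+\sqrt{3H}\,\ell).
$$
By (11), changing the two initial distributions costs at most $4\sigma$ more. ∎

## D PROOF OF THEOREM 4.1 – THE HITTING-TIME EMBEDDING

**Smoothness.** The coordinate of $\sqrt{W_P}$ at a path $(s_0,\dots,s_n)$ is $\sqrt{1-\theta_P}\prod_{i<n}Y(s_i,s_{i+1})$, where $Y=\sqrt{\theta_PP}$. Measure $Y$ by its largest Euclidean row norm, which equals $\sqrt{\theta_P}<1$. The vector of products of length $n$ has norm at most $\|Y\|^n$, and its derivative has norm at most $n\|Y\|^{n-1}$. The series therefore converges locally in $C^1$.

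**Variance stability.** Write $\tilde t=\tilde t(P)$. Since $(S^2)^{1/p}=2$, Lemma A.2 gives $|D\tilde t[V]|\le4\tilde t^{3/2}\|V\|_P$.

The score of $W_P$ is the score of $G$ plus $Z_G$. These are uncorrelated because $\mathbb E[Z_G\mid G]=0$. A geometric law with mean $\tilde t$ has Fisher information $1/(\tilde t(1+\tilde t))$ for that mean. By Lemma A.1,
$$
4\big\|D\sqrt{W_P}[V]\big\|^2=\frac{(D\tilde t[V])^2}{\tilde t(1+\tilde t)}+\mathbb EZ_G^2\le18\,\tilde t\,\|V\|_P^2 .
$$
The unit vector $\sqrt{W_P}$ is orthogonal to its derivative, so
$$
9\|D\Psi[V]\|^2=\big(D\tilde t^{-1/2}[V]\big)^2+\frac{\|D\sqrt{W_P}[V]\|^2}{\tilde t}\le\Big(4+\frac92\Big)\|V\|_P^2 .
$$
Thus $\sigma_\Psi\le1$, and (1) gives the upper bound.

**Separation.** Assume $\tilde t=\tilde t(P)\le\tilde t(Q)$, and let $\alpha=\langle\sqrt{W_P},\sqrt{W_Q}\rangle\in[0,1]$. The inequality $a^2+b^2-2ab\alpha\ge(1-\alpha)a^2$ gives
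$$
9\|\Psi(P)-\Psi(Q)\|^2\ge(1-\alpha)/\tilde t.\tag{14}
$$
View the substochastic matrix $M=\sqrt{P\circ Q}$ as a chain with killing. Its survival probability from state $1$ is $\beta_n=(M^n\mathbf 1)(1)$, which is nonincreasing in $n$. If $w_P,w_Q$ are the two geometric laws, then
$$
1-\alpha=1-\sum_n\sqrt{w_P(n)w_Q(n)}\,\beta_n\ge\frac12\sum_nw_P(n)(1-\beta_n).
$$

Let $k=\lceil\tilde t\,\rceil\le2\tilde t$. The smallest row sum of $M^k$ is at most its spectral radius, so some state $z$ has $(M^k\mathbf 1)(z)\le e^{-kB}$. By Cauchy–Schwarz and Markov's inequality, the killed chain survives $4k$ steps without visiting $z$ with probability at most
$$
\sqrt{\mathbb P_{P,1}(\tau_z>4k)}\le1/2.
$$
On the complementary event, it has been killed or has reached $z$ by time $4k$. The strong Markov property gives $1-\beta_{5k}\ge\frac12(1-e^{-kB})$.

Also $\sum_{n\ge5k}w_P(n)=\theta_P^{5k}\ge e^{-10}$. Therefore $1-\alpha\gtrsim1\wedge\tilde tB$. Since $1/t(P)+1/t(Q)\le4/\tilde t$, inequality (14) and Theorem 3.1 give
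$$
\|\Psi(P)-\Psi(Q)\|^2\gtrsim B\wedge\tilde t^{-1}\gtrsim d(P,Q)^2.\qquad∎
$$

## E PROOF OF PROPOSITION 4.2 – NECESSITY OF INFINITE DIMENSION

Fix an integer $m$ and a state $y$. For $j\le m$, let $b_j=4^{-j}$ and define $P_j$ as follows. From any state other than $y$, move to $y$ with probability $\varepsilon$. From $y$, stay with probability $1-b_j$. In each row, spread the remaining mass evenly over the states other than $y$.

Hitting times of those other states stay bounded as $\varepsilon\to0$. So for small $\varepsilon$,
$$
t(P_j)=\frac1\varepsilon,\qquad\pi_{P_j}(y)=\frac{\varepsilon}{\varepsilon+b_j}\ge\frac{\varepsilon}{2b_j}.
$$
For $i<j$, row $y$ gives $h_y^2\ge(\sqrt{b_i}-\sqrt{b_j})^2\ge b_j$, so $h(P_j,P_i)^2\ge\varepsilon/2$. By Theorem 3.1, $d(P_i,P_j)\asymp\sqrt\varepsilon$ for all $i\ne j$.

Suppose the infimum in the proposition is $c>0$. Then the $m$ images in $\mathbb R^N$ have pairwise distances within a factor $C/c$ of one another, with $C$ universal. Comparing volumes of balls gives $m\le(1+2C/c)^N$. This fails for large $m$. ∎

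## F PROOF OF THEOREM 4.3 – PRICE OF SLOW MIXING

### F.1 Upper Bound

It suffices to join $P$ and $Q$ by short paths inside $\mathcal P_\gamma$. Call $R\in\mathcal P$ *minorized by* a probability vector $\nu$ if every row of $R$ dominates $\gamma\nu$.

Such a chain lies in $\mathcal P_\gamma$. Indeed, let $R^*$ be its time reversal. The rows of $R^*R$ also dominate $\gamma\nu$, so $R^*R$ contracts the oscillation of functions by a factor $1-\gamma$. Applying this to an eigenfunction gives $\|R\|_0^2\le1-\gamma$.

Fix $\varepsilon\le\gamma/2$. Call $R$ *$y$-ready* if it is minorized by some $\nu>0$ with $\nu(y)\le\varepsilon$, and $R(s,y)\le\varepsilon$ for all $s$.

**Reaching a ready chain.** Follow $(1-u)P+u\mathbf 1\pi_P$ up to $u=\gamma$. This keeps the stationary law and multiplies the action on mean-zero functions by $1-u$, so it stays in $\mathcal P_\gamma$. Its length is at most $\pi\sqrt\gamma$, and its endpoint is minorized by $\pi_P$.

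From there, follow the skipping path of Appendix B up to $u=1-\varepsilon$. Its length is at most $\pi/\sqrt{S-1}$, and it is minorized by $\pi_PK_u$ throughout. Its endpoint is $y$-ready for the skipped state $y$.

**From a $y$-ready chain to $U_y^\varepsilon$.** We make four moves, bounding their lengths by (3) and (4).

1. Move row $y$ linearly to $(1-\gamma)e_y+\gamma\nu$. The chain stays minorized by $\nu$. It enters $y$ with probability at most $\varepsilon$ and leaves with probability at least $\gamma/2$. So $y$ has stationary mass at most $2\varepsilon/\gamma$, and the length is $O(\sqrt{\varepsilon/\gamma})$.
2. Mix in resets to $y$, with weight $u$ rising from $0$ to $\gamma$. The chain is minorized by $(1-u)\nu+ue_y$, and the length is at most $\pi\sqrt\gamma$. At the end, it is minorized by $e_y$ and leaves $y$ with probability at most $\gamma$.
3. Change the probability of leaving $y$ to $\varepsilon$, keeping the conditional exit law fixed. That probability stays in $(0,\gamma]$, so the length is at most $\pi\sqrt\gamma$. The chain stays minorized by $e_y$, because $1-\gamma\ge\gamma$.
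4. Move linearly to $U_y^\varepsilon$. The chain stays minorized by $e_y$, and the states other than $y$ have total stationary mass at most $\varepsilon/\gamma$. Row $y$ changes by at most $\varepsilon$ in total variation. The length is $O(\sqrt{\varepsilon/\gamma})$.

The four moves have total length at most $2\pi\sqrt\gamma+O(\sqrt{\varepsilon/\gamma})$.

**Joining the two ends.** We have joined $P$ to some $U_y^\varepsilon$ and $Q$ to some $U_z^\varepsilon$. If $y\ne z$, then $U_y^\varepsilon$ is $z$-ready, and the four moves join it to $U_z^\varepsilon$. Adding the lengths and letting $\varepsilon\to0$ gives $8\pi\sqrt\gamma+2\pi/\sqrt{S-1}$.

### F.2 Attainment

Let $P\in\mathcal P_\gamma$, and let $m$ attain the maximum defining $\gamma_{\rm ps}(P)$. Then
$$
\sum_{n\ge0}\|P^n\|_0\le\frac m{1-\|P^m\|_0}\le\frac2\gamma.
$$
Write $\dot\pi_P=D\pi_P[V]$. Set $f=\dot\pi_P/\pi_P$, which has mean zero, and $g=\sum_{n\ge0}P^nf$. Norms and inner products of functions below are in $L^2(\pi_P)$.

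Differentiating stationarity gives $\dot\pi_P(I-P)=\pi_PV$. Since $V$ has zero row sums,
$$
\|f\|^2=\sum_{s,s'}\pi_P(s)V(s,s')\big(g(s')-(Pg)(s)\big)\le\|V\|_P\sqrt{\|g\|^2-\|Pg\|^2}.
$$
As $Pg=g-f$, the expression under the root is at most $2\langle f,g\rangle\le4\|f\|^2/\gamma$. Hence $\|f\|\le2\|V\|_P/\sqrt\gamma$. The product rule now gives
$$
\|DL(P)[V]\|_2\le\tfrac12\|f\|+\|V\|_P\le2\|V\|_P/\sqrt\gamma .
$$
Thus $\frac{\sqrt\gamma}2L$ has noise level at most $1$ on $\mathcal P_\gamma$.

Chains with identical rows have pseudo-spectral gap $1$. As $\varepsilon\to0$, the embedding $\frac{\sqrt\gamma}2L$ separates $U_1^\varepsilon$ and $U_2^\varepsilon$ by $\sqrt{\gamma/2}+o(1)$.

Finally, the uniform chain has $t=S$, so its image under $\Psi$ has norm at least $1/\sqrt{18S}$. On the other hand, $\Psi(U_1^\varepsilon)\to0$. These two pairs attain the orders $\sqrt\gamma$ and $1/\sqrt S$. ∎
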